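# Optimal Convergence Rates for Deep Epsilon Greedy Methods under Every Gap Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that acts on the predictions of a neural network pays for every prediction error. Rawson and Balan bound the regret of Deep Epsilon Greedy at time $t$ by $\tilde O(t^{-1/3})$ when the actions are separated by a gap. We lower this to $\tilde O(t^{-1/2})$ with a training loss whose fourth-power error is $\tilde O(1/n)$ on $n$ samples. We then drop the gap assumption. One method, which is told nothing about the gaps, attains the dimension-free minimax regret for every distribution of gaps, up to logarithmic factors. The matching lower bound holds for two-layer ReLU networks in logarithmic dimension. Under a margin condition with exponent $\alpha$, the optimal rate is $t^{-(1+\alpha)/(4+\alpha)}$ for $\alpha\le2$ and $t^{-1/2}$ for $\alpha\ge2$.

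## 1 Introduction and Related Work

Many automated systems observe a state, choose one of $K$ actions, and see the reward of that action alone. Epsilon Greedy is a simple policy for this task, and it is well understood when the state is fixed (Auer et al., 2002a). Rawson and Balan (2021) treat random states, with one neural network per action. They assume an optimality gap $\delta$ and start from the mean squared error bound $\sqrt{\log n/n}$ of Györfi et al. (2002, Theorem 16.3), which concerns the function class of Barron (1993). Their best regret bound at time $t$ has order $t^{-1/3}$. In this section we omit logarithmic factors.

Other methods apply to the same problem. Inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022; Qin and Zhang, 2026) turns the same mean squared error into the rate $t^{-1/4}$, with no gap assumption. Foster and Krishnamurthy (2018) obtain the dimension-free average rate $t^{-1/3}$ against a surrogate benchmark. Faster rates are known given a small disagreement coefficient (Foster et al., 2020), a small effective dimension (Zhou et al., 2020; Arya and Sriperumbudur, 2023), or low-dimensional states (Perchet and Rigollet, 2013; Hu et al., 2019). A norm bound on a network implies none of these conditions.

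We determine what a norm bound alone allows. The table lists the exponent $a$ in the regret rate $t^{-a}$.

| Assumption on the gaps | From mean squared error | This paper (optimal) |
|---|---|---|
| None | $1/4$ | $1/4$ |
| Margin exponent $\alpha$ | $\max\{\frac14,\frac{1+\alpha}{5+3\alpha}\}$ | $\min\{\frac12,\frac{1+\alpha}{4+\alpha}\}$ |
| Gap $\delta$ | $1/3$ | $1/2$ |

The entry $\frac{1+\alpha}{5+3\alpha}$ comes from Epsilon Greedy and the comparison inequality of Audibert and Tsybakov (2007). At $\alpha=1$, the rate improves from $t^{-1/4}$ to $t^{-2/5}$. All three rows are cases of one formula, which is also sharp in $K$ and in the norm bound.

Two of these exponents have precedents. If $\delta$ is known and the class has a small sup-norm cover, then Exp4 (Auer et al., 2002b) run on the cover has total regret of order $\sqrt T$ in $T$ steps. Audibert and Tsybakov (2007) obtain the exponent $\frac{1+\alpha}{4+\alpha}$ for fully supervised classification with sup-norm entropy $u^{-2}$. To our knowledge, the fourth-power error bound, the adaptive regret bound for every gap distribution, and the matching lower bound are new.

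We build on several earlier ideas.

- Our training loss modifies the disagreement-based regression of Amortila et al. (2024). They treat a finite class at one scale with the filter $\mathbf 1\{|f-g|\ge\tau\}$. We use the weight $(f-g)^2$, which handles all scales together. The tournaments of Lugosi and Mendelson (2016) are also related.
- Our use of $\ell_\infty$ covers follows Srebro et al. (2010).
- Our exploration rule is a cubic form of inverse gap weighting. The induction over epochs follows Simchi-Levi and Xu (2022), and it is done state by state as in Qin and Zhang (2026).
- Foster et al. (2020) also tune exploration from data. They and Foster and Rakhlin (2020) prove lower bounds by hiding good actions at rare states, as we do.

## 2 Algorithm

Let $\mathcal F$ be a class of networks from a state space $\mathcal X$ to $[0,1]$. For a data set $\{(x_i,y_i)\}$ define

$$\mathcal L(f,g)=\sum_i\big(f(x_i)-g(x_i)\big)^2\Big[\big(y_i-f(x_i)\big)^2-\big(y_i-g(x_i)\big)^2\Big].$$

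The routine **Train** returns any $\Phi\in\mathcal F$ with

$$\sup_{g\in\mathcal F}\mathcal L(\Phi,g)\le\inf_{f\in\mathcal F}\sup_{g\in\mathcal F}\mathcal L(f,g)+1.\tag{1}$$

Rawson and Balan assume that least squares can be solved over the network class. We assume the same of (1), and make no claim about running time.

Our first method is Deep Epsilon Greedy with a new training stage.

> **Algorithm 1: Deep Epsilon Greedy with loss (1)**
>
> **Input:** $\mathcal F$, $K$, and $p\in(0,1)$.
>
> **For** $t=1,2,\dots$
> 1. For each action $j$, let $\Phi_j$ be the output of Train on the earlier exploration steps that played $j$.
> 2. Observe $X_t$. With probability $t^{-p}$, explore by playing a uniformly random action. Otherwise play $\arg\max_j\Phi_j(X_t)$.

The second method lets epsilon depend on the predicted gap $z\ge0$. For $\theta\in(0,1]$ set

$$\epsilon_\theta(z)=\min\{1,(\theta/z)^3\},\qquad \varphi_\theta(z)=z^4\epsilon_\theta(z)^2=\min\{z^4,\theta^6/z^2\},$$

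with $\epsilon_\theta(0)=1$. Note that $\varphi_\theta\le\theta^4$. Given a complexity bound $B\ge1$ and a confidence level $\eta\in(0,1)$, set

$$L_t=4+\ln(Kt/\eta),\qquad \kappa_k=C_0K^2B^2L_{2^k}^4/2^k,$$

where $C_0$ is a large enough absolute constant. Since $L_t\ge4$, we have $2^{-k}\le\kappa_k\le\kappa_{k-1}\le2\kappa_k$. Epoch $k$ consists of the times $2^k\le t<2^{k+1}$.

> **Algorithm 2: Adaptive Deep Epsilon Greedy**
>
> **Input:** $\mathcal F$, $K$, $B$, $\eta$.
>
> **For** each epoch $k=0,1,\dots$
> 1. If $k\le1$, set all $\Phi_j^k=D_j^k=0$ and $\theta_k=1$, and go to step 4.
> 2. For each $j$, let $\Phi^k_j$ be the output of Train on the steps in the first half of epoch $k-1$ that played $j$. Set $D^k_j=\max_i\Phi_i^k-\Phi_j^k$.
> 3. Set $H^k_\theta=\max_j\varphi_\theta(D_j^k)$. Let $\theta_k$ be the largest $\theta\in\{1,\frac12,\dots,2^{-k}\}$ for which the average of $H^k_\theta$ over the states in the second half of epoch $k-1$ is at most $10^5\kappa_k$.
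> 4. At each time $t$ of the epoch, observe $X_t$ and draw an action $j$ uniformly. With probability $\epsilon_{\theta_k}(D_j^k(X_t))$ play $j$. Otherwise play $\arg\max_i\Phi_i^k(X_t)$.

Step 3 is well defined because $\theta=2^{-k}$ always passes the test.

## 3 Results

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. All suprema and selections are assumed measurable. We call $\xi$ sub-Gaussian if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$.

Our one assumption on the class is a Rademacher bound. For all $n$ and all $x_1,\dots,x_n\in\mathcal X$, with independent uniform signs $\sigma_i$,

$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_if(x_i)\le B\sqrt n.\tag{2}$$

Write $\overline{\mathcal F}$ for the set of pointwise limits of members of $\mathcal F$.

For example, let $\mathcal X$ be the unit ball of $\mathbb R^m$. The *norm* of a network $\sum_ic_i(w_i\cdot x+b_i)_+$ is $\sum_i|c_i|(\|w_i\|_2+|b_i|)$. Let $\mathcal N_\beta$ consist of these networks, of any width and of norm at most $\beta$, clipped to $[0,1]$. The contraction inequality gives (2) with $B=3\beta$, for every $m$. Deep ReLU networks with bounded Frobenius norms satisfy (2) with $B$ independent of width and dimension (Golowich et al., 2018). Barron's class with a fixed norm satisfies it with $B=O(\sqrt m)$.

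**Theorem 3.1.** *Assume (2) and let $\mu\in\overline{\mathcal F}$. Let $(X_i,S_i,Y_i)$, $i\le n$, be i.i.d. with $S_i\in\{0,1\}$, and let $Y_i-\mu(X_i)$ be sub-Gaussian given $(X_i,S_i)$. Let $\Phi$ be the output of Train on $\{(X_i,Y_i):S_i=1\}$. Then for every $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\mathbb E_{X,S}\big[S\,(\Phi(X)-\mu(X))^4\big]\le\frac{CB^2\ln^4(en/\eta)}{n}.$$

The appendix contains the proof. By Cauchy–Schwarz, this implies the usual mean squared error $\tilde O(n^{-1/2})$.

We now fix the decision problem. There are $K\ge2$ actions, and the tuples $(X_t,Y_t^1,\dots,Y_t^K)$ of state and rewards are i.i.d. Assume (2), that $\mu_j(x)=\mathbb E(Y_t^j\mid X_t=x)$ belongs to $\overline{\mathcal F}$, and that $Y_t^j-\mu_j(X_t)$ is sub-Gaussian given $X_t$. The law of the state is arbitrary and unknown.

Let $\mu_*=\max_j\mu_j$ and $\Delta_j=\mu_*-\mu_j$. Ties are allowed. If $I_t$ is the action played, the regret at time $t$ is

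$$r_t=\mathbb E\big[\Delta_{I_t}(X_t)\mid\text{steps }1,\dots,t-1\big].$$

**Theorem 3.2.** *Suppose that almost surely each $\Delta_j(X)$ is $0$ or at least $\delta\in(0,1]$. For every $t\ge2$ and $\eta\in(0,1)$, with probability at least $1-\eta$, Algorithm 1 satisfies*

$$r_t\le\frac{\max_j\mathbb E\Delta_j(X)}{t^p}+\frac{CK^2B^2L_t^4}{\delta^3\,t^{1-p}}.$$

In Rawson and Balan (2021), the second term decays like $t^{-(1-p)/2}$.

A *gap profile* is a nondecreasing function $G:(0,1]\to[0,1]$ with $G(1)=1$. A problem *has profile $G$* if

$$\mathbb P\big(0<\Delta_j(X)\le u\text{ for some }j\big)\le G(u)\qquad\text{for all }u\in(0,1].$$

Every problem has the profile $G\equiv1$. Define

$$\rho_G(\kappa)=\sup_{0<u\le1}\ \min\Big\{uG(u),\ \frac{\sqrt{\kappa G(u)}}{u}\Big\}.$$

This function is nondecreasing, and the definition gives

$$\rho_G(\kappa)\ge\min\{1,\sqrt\kappa\},\qquad\rho_G(a\kappa)\le\sqrt a\,\rho_G(\kappa)\quad\text{for }a\ge1.\tag{3}$$

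The next two theorems are our main result.

**Theorem 3.3.** *Let the problem have profile $G$. With probability at least $1-\eta$, Algorithm 2 satisfies, for all $t\ge1$,*

$$r_t\le CL_t^3\,\rho_G(K^2B^2/t).$$

*In particular, for $T\ge2$ and $\eta=1/T$,*

$$\mathbb E\sum_{t\le T}r_t\le C\ln^3(KT)\;T\rho_G(K^2B^2/T).$$

**Theorem 3.4.** *Let $K,T\ge2$, $\beta\ge2$, $B=3\beta$ and $m\ge32\ln(KT)$. Let $G$ be any gap profile with $G(1/4)=1$. For every policy, even one that knows $G$, there is a problem on the unit ball of $\mathbb R^m$ with profile $G$, Bernoulli rewards and all $\mu_j\in\mathcal N_\beta$, such that*

$$\mathbb E\sum_{t\le T}r_t\ge\frac{c}{\ln^2(KT)}\;T\rho_G(K^2B^2/T).$$

The condition $G(1/4)=1$ leaves room to keep the Bernoulli means away from $0$ and $1$. Section 4 proves Theorem 3.4.

**Proof of Theorem 3.2.** If $t^{1-p}\le16\ln(2/\eta)$, the bound exceeds $1$, so assume otherwise. The number $n$ of exploration steps before time $t$ is a sum of independent indicators, with mean $\sum_{l<t}l^{-p}\ge t^{1-p}/2$. By the Chernoff bound, $n\ge t^{1-p}/4$ except with probability $\exp(-t^{1-p}/16)\le\eta/2$.

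Given the exploration times, the data at those times are i.i.d. with uniform actions. Let $e_j=|\Phi_j-\mu_j|$. Apply Theorem 3.1 with $S=\mathbf 1\{I=j\}$ and confidence $\eta/(2K)$. Except with probability $\eta/2$, we get $\mathbb E_Xe_j^4\le CKB^2L_t^4/n$ for all $j$.

The gap $\Delta$ of the greedy action is at most $2\max_je_j$, and it is either $0$ or at least $\delta$. Hence

$$\Delta\le\Delta^4/\delta^3\le16\,\delta^{-3}\sum_je_j^4.$$

Take expectations and add the cost of exploration, which is at most $t^{-p}\max_j\mathbb E\Delta_j(X)$. ∎

Theorem 3.3 needs two lemmas. In their statements and in the analysis of a fixed epoch, $\mathbb E$ integrates over a fresh state with the networks held fixed. For $k\ge2$ define

$$e^k_j=|\Phi_j^k-\mu_j|,\qquad Z_k=\max_j\ \epsilon_{\theta_{k-1}}(D_j^{k-1})\,(e_j^k)^4,\qquad U_k=\tfrac14U_{k-1}+1024Z_k,$$

starting from $U_1=1$. The function $U_k>0$ is a discounted record of the prediction errors at a state.

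**Lemma 3.5.** *With probability at least $1-\eta$, the following hold for all $k\ge2$.*

*(a) $\mathbb EU_k\le\kappa_k$.*

*(b) For each $\theta\in\{1,\frac12,\dots,2^{-k}\}$, the average $\hat H^k_\theta$ in step 3 satisfies $|\hat H^k_\theta-\mathbb EH^k_\theta|\le\frac12\mathbb EH_\theta^k+\kappa_k$.*

**Proof of Lemma 3.5.** Condition on everything before epoch $k-1$. The steps of that epoch are then i.i.d., and each half has $n=2^{k-2}$ steps. At each state, action $j$ is played with probability $\pi_j\ge\epsilon_{\theta_{k-1}}(D_j^{k-1})/K$.

Apply Theorem 3.1 to each action with confidence $\eta4^{-k}/K$. For $C_0$ large enough, it gives $\mathbb E[\pi_j(e_j^k)^4]\le\kappa_k/(2048K^2)$. Since $Z_k\le K\sum_j\pi_j(e_j^k)^4$, we get $\mathbb EZ_k\le\kappa_k/2048$. Starting from $U_1\le\kappa_1$, induction gives

$$\mathbb EU_k\le\kappa_{k-1}/4+\kappa_k/2\le\kappa_k.$$

For (b), the states in the second half are independent of the networks $\Phi_j^k$, and $0\le H_\theta^k\le1$. By Bernstein's inequality, except with probability $2e^{-y}$,

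$$|\hat H^k_\theta-\mathbb EH^k_\theta|\le\sqrt{2y\,\mathbb EH^k_\theta/n}+\frac{2y}{3n}\le\tfrac12\mathbb EH^k_\theta+\frac{2y}n.$$

Take $y=\ln(2(k+1)4^k/\eta)$, for which $2y/n\le\kappa_k$. The total failure probability is at most $\sum_{k\ge2}2\eta4^{-k}\le\eta$. ∎

Write $\rho_k=\rho_G(\kappa_k)$. For $k\ge1$, let $\tau_k$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ with

$$\tau_k^3\le\frac{\kappa_k}{k\rho_k}.\tag{4}$$

By (3), $\kappa/\rho_G(\kappa)$ is nondecreasing in $\kappa$, so $\tau_k\le\tau_{k-1}$. The next lemma shows that predicted gaps track true gaps, and that the algorithm explores at least at level $\tau_k$ without knowing it.

**Lemma 3.6.** *On the event of Lemma 3.5, for every $k\ge1$ we have $\theta_k\ge\tau_k$. Also, at every state,*

$$|D_j^k-\Delta_j|\le\tfrac12\Delta_j+\lambda+U_k/\lambda^3\qquad\text{for all }j\text{ and all }0<\lambda\le\tau_k.\tag{5}$$

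**Proof of Lemma 3.6.** Both claims hold for $k=1$, since $\theta_1=U_1=1$. Let $k\ge2$ and assume them for $k-1$.

*Part I: inequality (5).* Fix $\lambda\le\tau_k$, so that $\lambda\le\tau_{k-1}\le\theta_{k-1}$. Put $M_j=\max\{\lambda,D_j^{k-1}\}$. Then $\epsilon_{\theta_{k-1}}(D_j^{k-1})\ge(\lambda/M_j)^3$. If $e_j^k>M_j/8$, it follows that $Z_k\ge\lambda^3e_j^k/512$. So in all cases

$$e_j^k\le M_j/8+512Z_k/\lambda^3.$$

The induction hypothesis gives $M_j\le\frac32\Delta_j+\lambda+U_{k-1}/\lambda^3$. Therefore

$$e_j^k\le\tfrac3{16}\Delta_j+\zeta,\qquad\text{where }\zeta=\frac\lambda8+\frac{U_k}{2\lambda^3}.$$

Every action has $\Phi_j^k\le\mu_*-\Delta_j+e_j^k\le\mu_*+\zeta$. An optimal action has $\Phi_j^k\ge\mu_*-\zeta$. Thus $|\max_i\Phi_i^k-\mu_*|\le\zeta$, and

$$|D_j^k-\Delta_j|\le e_j^k+\zeta\le\tfrac3{16}\Delta_j+2\zeta.$$

This implies (5).

*Part II: $\theta_k\ge\tau_k$.* We drop the index $k$ from $\tau,\kappa,\rho,U,D_j,H$. We may assume $\tau>2^{-k}$, and it suffices to show that $\tau$ passes the test in step 3.

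We first bound the test statistic for the true gaps. For each $u$, the definition of $\rho$ gives $G(u)\le\rho/u$ or $G(u)\le\rho^2u^2/\kappa$. Also $\varphi_\tau(u)\le u\tau^3$ and $\varphi_\tau(u)\le\tau^6/u^2$. So by (4),

$$G(u)\varphi_\tau(u)\le\max\{\rho\tau^3,\ \rho^2\tau^6/\kappa\}\le\kappa/k.$$

Split $(2^{-k},1]$ into the $k$ intervals $(u/2,u]$ with $u=1,\frac12,\dots,2^{1-k}$. On each interval $\varphi_\tau\le4\varphi_\tau(u)$, and some gap falls in it with probability at most $G(u)$. On $[0,2^{-k}]$ we have $\varphi_\tau\le2^{-4k}\le\kappa$. Hence

$$\mathbb E\max_j\varphi_\tau(\Delta_j)\le5\kappa.\tag{6}$$

Next we show that, at every state,

$$\varphi_\tau(D_j)\le16\varphi_\tau(\Delta_j)+14^4U.\tag{7}$$

If $U>\tau^4$, this follows from $\varphi_\tau\le\tau^4$. Otherwise take $\lambda=U^{1/4}$ in (5), which gives $|D_j-\Delta_j|\le\Delta_j/2+2\lambda$. If $\Delta_j<8\lambda$, then $D_j\le14\lambda$ and $\varphi_\tau(D_j)\le14^4U$. If $\Delta_j\ge8\lambda$, then $\Delta_j/4\le D_j\le7\Delta_j/4$ and $\varphi_\tau(D_j)\le16\varphi_\tau(\Delta_j)$. This proves (7).

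By (6), (7) and Lemma 3.5(a), $\mathbb EH_\tau\le38496\kappa$. Lemma 3.5(b) then gives $\hat H_\tau\le10^5\kappa$. ∎

**Proof of Theorem 3.3.** Work on the event of Lemma 3.5, and let $t$ lie in epoch $k$. We claim that

$$r_t\le C(k+1)\rho_k.\tag{8}$$

If $\kappa_k\ge1$, then $r_t\le1\le\rho_k$ by (3). So assume $\kappa_k<1$, which forces $k\ge2$, and drop the index $k$ as before. By (3), $2^{-k}\le\kappa\le\rho$. Since $\theta=\theta_k$ passes the test, Lemma 3.5(b) gives $\mathbb EH_\theta\le C\kappa$.

Let $\hat\jmath$ be the greedy action, so $\epsilon_\theta(D_{\hat\jmath})=1$. The expected regret at a state is at most

$$\Delta_{\hat\jmath}+\frac1K\sum_j\epsilon_\theta(D_j)\Delta_j\le2\max_j\epsilon_\theta(D_j)\Delta_j.$$

At each state choose a maximizing $j$, and write $\Delta,D,\epsilon$ for $\Delta_j,D_j,\epsilon_\theta(D_j)$. Then $r_t\le2\mathbb E[\epsilon\Delta]$. Taking $\lambda=\min\{\tau,U^{1/4}\}$ in (5) gives

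$$\Delta\le2D+4\max\{U^{1/4},U/\tau^3\}\le\max\{4D,\ 8U^{1/4},\ 8U/\tau^3\}.\tag{9}$$

Let $A$ be the set of states with $\Delta>8U/\tau^3$. By the maximality of $\tau$ in (4),

$$\mathbb E[\epsilon\Delta\mathbf 1_{A^c}]\le8\kappa/\tau^3\le8\max\{\kappa,8k\rho\}\le64k\rho.$$

On $A$, inequality (9) gives $\epsilon^2\Delta^4\le256H_\theta+4096U$. Hence $\mathbb E[\epsilon^2\Delta^4\mathbf 1_A]\le C\kappa$.

For $u=1,\frac12,\dots,2^{1-k}$, let $A_u=A\cap\{u/2<\Delta\le u\}$. This set has probability at most $G(u)$, so $\mathbb E[\epsilon\Delta\mathbf 1_{A_u}]\le uG(u)$. By Cauchy–Schwarz we also have

$$\mathbb E[\epsilon\Delta\mathbf 1_{A_u}]\le\frac2u\,\mathbb E[\epsilon\Delta^2\mathbf 1_{A_u}]\le\frac{C\sqrt{\kappa G(u)}}u.$$

So each of the $k$ sets $A_u$ contributes at most $C\rho$. States with $\Delta\le2^{-k}$ contribute at most $\rho$. This proves (8).

Now $k+1\le2L_t$ and $\kappa_k\le2C_0L_t^4K^2B^2/t$, so (3) and (8) give the first bound. For the second, (3) gives

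$$\sum_{t\le T}\rho_G(K^2B^2/t)\le\sum_{t\le T}\sqrt{T/t}\;\rho_G(K^2B^2/T)\le2T\rho_G(K^2B^2/T).$$

The failure event adds at most $\eta T=1\le T\rho_G(K^2B^2/T)$. ∎

**Corollary 3.7.** *Let $\kappa=K^2B^2/T\le1$, and take the class and dimension of Theorem 3.4. Up to powers of $\ln(KT)$, the minimax average regret over $T$ steps is as follows, and Algorithm 2 attains it in every case.*

1. *With no assumption on the gaps, it is $\kappa^{1/4}$.*
2. *With a gap $\delta\le1/4$, it is $\min\{\sqrt\kappa/\delta,\ \kappa^{1/4}\}$.*
3. *Under the margin condition $G(u)=\min\{1,(u/u_0)^\alpha\}$ with $u_0\le1/4$, it is $\kappa^{(1+\alpha)/(4+\alpha)}$ for $0\le\alpha\le2$ and $\sqrt\kappa$ for $\alpha\ge2$. Here the constants depend on $u_0$ and $\alpha$.*

**Proof of Corollary 3.7.** By Theorems 3.3 and 3.4, it suffices to compute $\rho_G(\kappa)$. In the first two cases we maximize $\min\{u,\sqrt\kappa/u\}$, over all $u$ and over $u\ge\delta$ respectively. The maximizers are $\kappa^{1/4}$ and $\max\{\delta,\kappa^{1/4}\}$.

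In the third case $u^\alpha\le G(u)\le u_0^{-\alpha}u^\alpha$, so up to constants we maximize $\min\{u^{1+\alpha},\sqrt\kappa\,u^{\alpha/2-1}\}$. For $\alpha<2$, the first term increases, the second decreases, and they meet at $u=\kappa^{1/(4+\alpha)}$. For $\alpha\ge2$, neither term decreases, and $u=1$ is a maximizer. ∎

**Remark 3.8.** Theorem 3.1 is false for least squares. On $[0,1]$, the class $\{\frac12+h:\sum_xh(x)^2\le\frac14\}$ satisfies (2) with $B=1$. Let $n\ge3$, and let $X$ be $0$ with probability $1/(16\sqrt n)$ and uniform otherwise. Take Bernoulli rewards with $\mu=\frac12+\frac14\mathbf 1_{\{0\}}$.

If $n_x$ counts the samples at $x$, the least squares fit is $h(x)=\sum_{i:X_i=x}(Y_i-\frac12)/(n_x+\lambda)$ for a multiplier $\lambda\ge0$. With probability at least $1/2$ we have $n_0\le\sqrt n/8$. The other samples are distinct, so the constraint forces $1+\lambda\ge\sqrt{n-n_0}\ge\sqrt n/2$. Then $|h(0)|\le1/8$, and the fourth-power error is at least $c/\sqrt n$.

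**Corollary 3.9.** *Fix $K$, $B\ge6$ and a gap $\delta\le1/4$. Algorithm 1 with $p=1/2$ has regret $\tilde O(t^{-1/2})$. Over the classes $\mathcal N_{B/3}$, no policy has a better exponent with a constant that is polynomial in the dimension.*

**Proof of Corollary 3.9.** The first claim is Theorem 3.2. For the second, take $m=\lceil32\ln(KT)\rceil$ and $G=\mathbf 1_{[\delta,1]}$ in Theorem 3.4. For large $T$, the total regret is at least $cKB\sqrt T/(\delta\ln^2(KT))$, while any polynomial in $m$ is polylogarithmic in $T$. ∎

## 4 Hard ReLU Problems

We now construct the problems that prove Theorem 3.4. Let $d=\lceil32\ln(KT)\rceil\le m$, and regard the cube $\{\pm1/\sqrt d\}^d$ as a subset of the unit ball of $\mathbb R^m$.

**Lemma 4.1.** *There is a set $W$ of $(KT)^2$ points of the cube with the following property. For each $V\subseteq W$, some ReLU network of norm at most $\min\{3|V|,\,7d^2\sqrt{|V|}\}$ equals $\mathbf 1_V$ on $W$.*

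**Proof of Lemma 4.1.** By Hoeffding's inequality, two independent uniform points of the cube have inner product above $1/2$ with probability at most $e^{-d/8}\le(KT)^{-4}$. A union bound gives a set $W$ whose pairwise inner products are at most $1/2$. On $W$ we have $\mathbf 1_V(x)=\sum_{v\in V}2(v\cdot x-\frac12)_+$, which has norm $3|V|$.

For the second bound, expand $\mathbf 1_V=\sum_Ic_I\chi_I$ in the parity functions of the cube, indexed by $I\subseteq\{1,\dots,d\}$. Parseval's identity gives $\sum_Ic_I^2=|V|2^{-d}$, so $\sum_I|c_I|\le\sqrt{|V|}$. We have $\chi_I=(-1)^q$, where $q(x)=\sum_{i\in I}(1-\sqrt d\,x_i)/2$ takes values in $\{0,\dots,d\}$. For these values,

$$(-1)^q=1-2q_++4\sum_{l=1}^{d-1}(-1)^{l+1}(q-l)_+.$$

Each unit has weight norm at most $d/2$ and bias at most $d$ in absolute value. So $\chi_I$ is a network of norm at most $1+4d\cdot\frac{3d}2\le7d^2$. ∎

**Proof of Theorem 3.4.** Fix $u\in(0,\frac14]$ with $g=G(u)>0$. Set

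$$s=\min\Big\{T,\max\Big\{1,\Big\lfloor\Big(\frac{\beta}{28ud^2}\Big)^2\Big\rfloor\Big\}\Big\},\qquad J=\Big\lceil\frac{(K-1)s}2\Big\rceil,\qquad y=u\sqrt{\frac{Tg}{J(K-1)}},\qquad\ell=\lceil y\rceil.$$

*The problems.* Since $J\le(K-1)T$ and $\ell\le T$, we can choose from $W$ a point $x_0$ and $J$ disjoint blocks of $\ell$ further points. Give $x_0$ probability $1-g$ and each block point probability $g/(J\ell)$.

Each block has $M=\ell(K-1)$ pairs $(x,j)$ with $j\ge2$. A *marking* selects at most one pair in each block, and uses each action at most $s$ times in total. It defines Bernoulli rewards with means

$$\mu_1(x)=\tfrac12+\tfrac14\mathbf 1\{x=x_0\},\qquad\mu_j(x)=\tfrac12-u+2u\,\mathbf 1\{(x,j)\text{ is marked}\}\quad(j\ge2).$$

By Lemma 4.1, these functions extend to members of $\mathcal N_\beta$. Indeed, $\mu_1$ has norm at most $5/4$. For $j\ge2$, the norm is at most $\frac12+6u\le2$ if $s=1$, and at most $\frac12+14ud^2\sqrt s\le\frac12+\frac\beta2$ if $s\ge2$.

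The positive gaps are $u$ or $2u$ in the blocks, and $u+\frac14$ at $x_0$. Since $G(u)=g$ and $G(1/4)=1$, every such problem has profile $G$.

*The prior.* Independently in each block, mark nothing with probability $1/2$, and otherwise mark a uniform pair. Condition on the result being a marking.

Fix one block and condition on the marks outside it. At most $(J-1)/s<(K-1)/2$ actions have already been used $s$ times. So at least $M/2$ pairs of this block can still be marked, and we call these pairs *free*. The conditional probability of no mark is at least $1/2$. That of each free pair is at least $1/(2M)$.

*Regret in one block.* Write $\mathbb E_0$ for expectation when the block has no mark, and $\mathbb E_a$ when the free pair $a=(x,j)$ is marked. Let $N_a$ count the times $t\le T$ with $X_t=x$ and $I_t=j$. Let $N'_a$ count those with $X_t=x$ and $I_t\ne j$. The expected regret incurred in the block is at least

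$$\frac u{2M}\sum_{a\text{ free}}\big(M\,\mathbb E_0N_a+\mathbb E_aN_a'\big).\tag{10}$$

If $\mathbb E_0N_a\ge1/(44u^2)$, the term for $a$ is at least $M/(44u^2)$.

Suppose instead that $\mathbb E_0N_a<1/(44u^2)$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is

$$\mathbb E_0N_a\cdot\mathrm{kl}\big(\tfrac12-u,\tfrac12+u\big)\le\mathbb E_0N_a\cdot\frac{4u^2}{\frac14-u^2}\le22u^2\,\mathbb E_0N_a\le\tfrac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Let $q_t\in[0,1]$ be the probability, given the past, that the policy plays $j$ if $X_t=x$. Since $X_t$ is independent of the past,

$$\mathbb E_0N_a+\mathbb E_aN'_a=\frac g{J\ell}\sum_{t\le T}\big(1+\mathbb E_0q_t-\mathbb E_aq_t\big)\ge\frac{Tg}{2J\ell}.$$

*Total regret.* Insert the two cases into (10), average over the other marks, and sum over the $J$ blocks. Under the prior, the expected total regret is at least

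$$\frac14\min\Big\{\frac{J(K-1)\ell}{44u},\ \frac{uTg}{2\ell}\Big\}\ge c\min\big\{uTg,\ K\sqrt{sTg}\big\}.$$

Here we used $y\le\ell\le2\max\{1,y\}$ and $J(K-1)\ge K^2s/8$.

If $s=T$, the last minimum is $uTg$. Otherwise $\sqrt s\ge cB/(ud^2)$. In both cases, some marking has expected total regret at least

$$\frac{cT}{d^2}\min\Big\{uG(u),\ \frac{KB}u\sqrt{\frac{G(u)}T}\Big\}.$$

Since $G=1$ on $[\frac14,1]$, restricting the supremum that defines $\rho_G$ to $u\le\frac14$ loses at most a factor of $4$. Choose $u$ that attains at least half of the restricted supremum. ∎

## 5 Summary

Training with the loss (1) gives fourth-power error $\tilde O(1/n)$ (Theorem 3.1). Under a gap, this improves the regret bound of Deep Epsilon Greedy from $t^{-1/3}$ to $t^{-1/2}$, with square root exploration (Corollary 3.9). Letting epsilon depend on the predicted gap gives the rate $\rho_G(K^2B^2/t)$ for all gap profiles at once (Theorem 3.3).

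For two-layer ReLU networks, and any profile with $G(1/4)=1$, this rate is optimal up to logarithmic factors once the dimension is at least $32\ln(KT)$ (Theorem 3.4). States made of five MNIST images, as in the experiments of Rawson and Balan, meet that dimension condition for all $T\le10^{52}$. Faster rates can hold in smaller dimension. We leave open the exact logarithmic factors, and whether a polynomial-time method attains these rates.

## Appendix

We use one published covering bound. Points $x_1,\dots,x_d$ are *$\gamma$-shattered* by $\mathcal F$ if there are levels $z_i$ such that, for every sign vector $\sigma$, some $f\in\mathcal F$ has $\sigma_i(f(x_i)-z_i)\ge\gamma$ for all $i$.

**Theorem A.1** (Alon et al., 1997; see Anthony and Bartlett, 1999, Theorem 12.8). *Let $0<u\le1$ and $d\ge1$. Suppose a class of $[0,1]$-valued functions $(u/4)$-shatters no set of more than $d$ points. Then its restriction to any $n$ points has an $\ell_\infty$ cover of radius $u$ and cardinality at most $\exp(Cd\ln^2(en/u))$.*

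If $d$ points are $\gamma$-shattered, the left side of (2) at those points is at least $d\gamma$, so $d\le B^2/\gamma^2$. Under (2), the logarithm of the covering number is therefore at most

$$CB^2u^{-2}\ln^2(en/u).\tag{11}$$

**Lemma A.2.** *Assume (2). Fix $x_i\in\mathcal X$ and $s_i\in\{0,1\}$ for $i\le n$, and a function $\mu:\mathcal X\to[0,1]$. Let $V\subseteq[-1,1]^n$ be the set of vectors $(s_i(f-\mu)(x_i))_{i\le n}$ with $f\in\mathcal F$. Let $\xi_1,\dots,\xi_n$ be independent and sub-Gaussian, and let $q\in\{3,4\}$. With probability at least $1-\eta$,*

$$\Big|\sum_i\xi_iv_i^q\Big|\le\Big(\Lambda\sum_iv_i^4\Big)^{1/2}\quad\text{for all }v\in V,\qquad\text{where }\Lambda=CB^2\ln^4(en/\eta)\ge1.$$

**Proof of Lemma A.2.** Let $R=\lceil\log_2(2n)\rceil$. For $1\le l\le R$, take an $\ell_\infty$ cover of $V$ of radius $2^{-l}$ as given by (11). Replace each coordinate $z$ of each of its elements by $\operatorname{sign}(z)(|z|-2^{-l})_+$, and call the result $V_l$. Put $V_0=\{0\}$. Then $\ln|V_l|\le CB^24^l\ln^2(en)$, and every $v\in V$ has an approximant $v^{(l)}\in V_l$ with

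$$|v_i^{(l)}|\le|v_i|,\qquad|v_i^{(l)}-v_i|\le2^{1-l}\qquad\text{for all }i.$$

If $|a|,|b|\le|v_i|\le1$, then $|a^q-b^q|\le4v_i^2|a-b|$. Write $Q=\sum_iv_i^4$ and take powers coordinatewise. Then

$$\|(v^{(l)})^q-(v^{(l-1)})^q\|_2\le24\cdot2^{-l}\sqrt Q,\qquad\|v^q-(v^{(R)})^q\|_2\le8\cdot2^{-R}\sqrt Q.\tag{12}$$

For a fixed vector $z$, we have $|\langle\xi,z\rangle|\le\|z\|_2\sqrt{2\ln(2/\eta')}$ except with probability $\eta'$. Apply this to every $z=a^q-b^q$ with $a\in V_l$ and $b\in V_{l-1}$, using $\eta'=\eta/(2R|V_l||V_{l-1}|)$. Except with probability $\eta/2$, all these vectors, at all levels $l$, satisfy

$$|\langle\xi,z\rangle|\le CB\,2^l\ln(en/\eta)\,\|z\|_2.$$

Also $\|\xi\|_2\le\sqrt{2n\ln(4n/\eta)}$ except with probability $\eta/2$.

Write $v^q$ as the sum of its $R$ increments and the remainder $v^q-(v^{(R)})^q$. By (12), each increment contributes at most $CB\ln(en/\eta)\sqrt Q$ to $|\langle\xi,v^q\rangle|$. By Cauchy–Schwarz, so does the remainder. Since $R\le C\ln(en)$, the lemma follows. ∎

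**Proof of Theorem 3.1.** Let $\xi_i=Y_i-\mu(X_i)$, $v_i(f)=S_i(f-\mu)(X_i)$ and $Q(f)=\sum_iv_i(f)^4$.

*Part I: error on the sample.* Expanding the squares gives

$$\mathcal L(f,\mu)=-\mathcal L(\mu,f)=Q(f)-2\sum_i\xi_iv_i(f)^3.$$

Condition on all $(X_i,S_i)$ and apply Lemma A.2 with $q=3$. With probability at least $1-\eta$, for all $f\in\mathcal F$,

$$\mathcal L(f,\mu)\ge Q(f)-2\sqrt{\Lambda Q(f)}\ge-\Lambda.$$

In particular, $\sup_g\mathcal L(\mu,g)\le\Lambda$.

The loss is uniformly continuous in the finitely many values $f(X_i),g(X_i)\in[0,1]$. So the suprema and the infimum in (1) do not change if $\mu\in\overline{\mathcal F}$ is added to $\mathcal F$. Therefore

$$Q(\Phi)-2\sqrt{\Lambda Q(\Phi)}\le\mathcal L(\Phi,\mu)\le\sup_g\mathcal L(\mu,g)+1\le2\Lambda.$$

This gives $Q(\Phi)\le(1+\sqrt3)^2\Lambda\le8\Lambda$.

*Part II: error on a fresh state.* Draw an independent copy $(X_i',S_i')_{i\le n}$, and define $v_i'$ and $Q'$ from it. Consider the event

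$$Q'(f)-Q(f)\le2\sqrt{\Lambda\,(Q(f)+Q'(f))}\quad\text{for all }f\in\mathcal F.\tag{13}$$

Swap $(X_i,S_i)$ with $(X_i',S_i')$ whenever an independent uniform sign $\sigma_i$ is negative. This preserves the joint law and the sum $Q+Q'$. It turns $Q'-Q$ into $\sum_i\sigma_i(v_i')^4-\sum_i\sigma_iv_i^4$. Condition on both samples and apply Lemma A.2 with $q=4$ to each sum. It follows that (13) has probability at least $1-2\eta$.

Since $2\sqrt{\Lambda z}\le z/2+2\Lambda$, the event (13) implies $Q'\le3Q+4\Lambda$. Together with Part I, this gives

$$\mathbb P\big(Q'(\Phi)>28\Lambda\big)\le3\eta.$$

Given the training data, $Q'(\Phi)$ is a sum of independent $[0,1]$-valued variables. Its mean is $a=n\,\mathbb E_{X,S}[S(\Phi(X)-\mu(X))^4]$, and its variance is at most $a$. If $a>56\Lambda$, Chebyshev's inequality shows that $Q'(\Phi)>a/2>28\Lambda$ with conditional probability at least $1-4/a\ge1/2$. Hence $\mathbb P(a>56\Lambda)\le6\eta$. Replacing $\eta$ by $\eta/6$ completes the proof. ∎
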